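\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The Curvature Bias of Log-Concave Ridge Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subspace constrained mean shift with bandwidth $h$ displaces a curved ridge by an amount of order $h^2$. We determine when the log-concave ridge search (LCRS) of \citet{Straehl} avoids this bias. The $n$ data points come from a smooth positive density on a smooth, closed, connected hypersurface $M\subset\R^d$, with Gaussian noise of size $\sigma$. The kernel is Gaussian and the search starts near $M$. If $h\to0$, $\sigma=o(h^2)$ and $nh^{d-1}/\log n\to\infty$, then the error of LCRS is $o(h^2)$ if and only if $M$ is a plane curve or a convex surface in $\R^3$. The error of smoothed LCRS is $o(h^2)$ if and only if $M$ is a round sphere in $\R^3$. For noiseless data on positively curved curves and surfaces, the bias of LCRS is $O(h^4)$, and its hyperplanes recover $M$ at every sufficiently small fixed bandwidth. If instead $h^2\ll\sigma\to0$, the population version of LCRS has the same leading bias as the mean shift.
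\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From Local Means to Local Modes}

A local average of points on a circle lies inside the circle. \citet{HS} discuss this source of bias for principal curves. It reappears for density ridges, which are usually computed with the subspace constrained mean shift (SCMS) of \citet{OE}. \citet{GPVW} show that data on a manifold with Gaussian noise of size $\sigma$ have a density ridge within $O(\sigma^2\log(1/\sigma))$ of the manifold.

For methods based on averages, the leading term is now known. \citet{LY} show that a local mean is displaced along the mean curvature vector. \citet{QY} consider the ridge of the logarithm of the expected Gaussian kernel estimator with bandwidth $h$. They prove that it is displaced by $(h^2+\sigma^2)/2$ times the trace of the second fundamental form, up to smaller terms. A closed manifold always has points where this trace is not zero. The term can be cancelled by combining several bandwidths; see the references in Section 1.3 of their paper.

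\citet{Straehl} takes a different route. His log-concave ridge search (LCRS) projects the weighted data on their direction of least variance, fits a log-concave density and moves to its mode. A variant, sLCRS, smooths the fitted density first. In experiments in the plane he finds that LCRS does not drift as the bandwidth grows, and he recommends sLCRS for smooth ridges without bias. To our knowledge there is no theory for this effect. We ask:
\begin{center}
\emph{For which shapes is log-concave ridge search free of the curvature bias?}
\end{center}

We answer this for smooth, closed, connected hypersurfaces, the Gaussian kernel and starting points near the hypersurface. Let $h\to0$, $\sigma=o(h^2)$ and $nh^{d-1}/\log n\to\infty$. By Corollary~\ref{cor:main}, the error is $o(h^2)$ in exactly the following cases.
\begin{center}
\begin{tabular}{ll}
SCMS: & never,\\
sLCRS: & round spheres in $\R^3$,\\
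LCRS: & all plane curves, and convex surfaces in $\R^3$.
\end{tabular}
\end{center}

The height of the data above a tangent plane is approximately $h^2$ times a Gaussian quadratic form. SCMS moves to the mean of this form, which gives the mean curvature. LCRS moves to the mode of its log-concave approximation. For a semidefinite form in one or two variables that approximation is an exponential distribution, whose mode is on the tangent plane. For a definite form in three or more variables the mode leaves the tangent plane. At a saddle point of a surface it moves against the mean curvature.

We also extend the displacement formula of \citet{QY}, for smooth hypersurfaces, to the population version of LCRS with any ratio of noise to bandwidth (Theorem~\ref{thm:noise}). Their constant appears as the limit for $\sigma\gg h^2$. For noiseless data we then look beyond the order $h^2$. The bias is $O(h^4)$ on positively curved curves and surfaces (Theorem~\ref{thm:oval}), and of exact order $h^3$ on plane curves with a simple inflection point (Theorem~\ref{thm:plane}). Our main tool is the theory of log-concave approximation of \citet{DSS}.

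\subsection{Setting and Bias Constants}

\paragraph{The hypersurface.}
Throughout, $M\subset\R^d$ is a compact, connected, embedded $\mathcal C^\infty$ hypersurface without boundary, of dimension $s=d-1\ge1$. We call $M$ convex if it bounds a convex body. Let $\nu(y)$ be the inner unit normal. Near $y$, the hypersurface consists of the points $y+u+\varphi(u)\nu(y)$ with $u\in T_yM$ and
\[
\varphi(u)=\tfrac12u^\top S(y)u+O(\|u\|^3).
\]
The eigenvalues of $S(y)$ are the principal curvatures. We write $M\oplus r$ for the set of points within distance $r$ of $M$, and $\Haus$ for the Hausdorff distance. A point close to $M$ has the form $x=y+\delta(x)\nu(y)$, where $y=\Pi(x)$ is its nearest point on $M$ and $\delta(x)$ is its signed distance.

\paragraph{The data.}
We observe $n\ge3$ independent copies of $X=Y+\sigma\xi$, with $\sigma\ge0$. The distribution $\mu$ of $Y$ has a positive $\mathcal C^\infty$ density $p$ on $M$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $Y$. Let $P$ be the distribution of $X$ and $P_n$ the empirical distribution. Unless stated otherwise, constants $c,C>0$ depend only on $M$ and $p$, and they may change from line to line.

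\paragraph{Log-concave modes.}
Let $G$ be a nondegenerate distribution on $\R$ with finite variance. A unique upper semicontinuous log-concave density $\hat g$ maximizes $\int\log\hat g\,dG$. For a weighted sample this is the estimator of \citet{DR09}. Its variance is at most that of $G$. The smoothed version $\hat g^*$ is the convolution of $\hat g$ with $\mathcal N(0,\gamma^2)$, where $\gamma^2=\Var(G)-\Var(\hat g)$; see \citet{DR11}.

\begin{defi}
An \emph{lc-mode} of $G$ is a maximizer of $\hat g$, and an \emph{slc-mode} is a maximizer of $\hat g^*$. If $G$ is a point mass, both are its location. We use the same terms for a random variable with distribution $G$.
\end{defi}

\paragraph{Three bias constants.}
Let $S\in\R^{s\times s}$ be symmetric and $\lambda\ge0$. With independent $Z\sim\mathcal N(0,I_s)$ and $N\sim\mathcal N(0,1)$, consider
\[
Q_S+\lambda N,\qquad\text{where}\quad Q_S:=\tfrac12Z^\top SZ .
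\]
We denote its mean by $\bar\beta(S,\lambda)=\tr(S)/2$, its lc-mode by $\beta(S,\lambda)$ and its slc-mode by $\beta^*(S,\lambda)$. We omit the second argument if $\lambda=0$, and we set $\beta(S,\infty):=\tr(S)/2$.

\begin{thm}\label{thm:const}
The two modes are unique and continuous in $(S,\lambda)$, and $\beta$ is also continuous at $\lambda=\infty$. Moreover:
\begin{itemize}
\item[(a)] If $s\le2$ and $S$ is semidefinite, then $\beta(S)=0$.
\item[(b)] If $s=2$ and $\det S<0$, then $\sign\beta(S)=-\sign\tr S$.
\item[(c)] If $s\ge3$ and $S$ is positive definite, then $\beta(S)>0$.
\item[(d)] If $S$ is positive definite, then $\beta^*(S)\ge0$. Equality holds if and only if $s=2$ and $S$ is a multiple of the identity.
\item[(e)] If $s=1$ and $S>0$, then $\beta(S,\lambda)<0$ for all sufficiently small $\lambda>0$.
\end{itemize}
\end{thm}

So on a surface in $\R^3$, $\beta(S(y))$ vanishes exactly where the Gauss curvature is nonnegative or the mean curvature is zero. One might try to build a nonconvex surface from pieces of these two kinds. The next theorem shows that this is impossible.

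\begin{thm}\label{thm:class}
\begin{itemize}
\item[(a)] $\bar\beta(S(y))\ne0$ for some $y\in M$.
\item[(b)] $\beta(S(y))=0$ for all $y\in M$ if and only if $d=2$, or $d=3$ and $M$ is convex.
\item[(c)] $\beta^*(S(y))=0$ for all $y\in M$ if and only if $d=3$ and $M$ is a round sphere.
\end{itemize}
\end{thm}

\section{Algorithms}

\subsection{A Common Iteration}

Let $w_x(z)=\exp(-\|z-x\|^2/(2h^2))$, and let $P_x$ be the probability measure proportional to $w_x\,dP_n$. One step of each algorithm maps $x$ to $x^+$ as follows.
\begin{enumerate}
\item Find a unit eigenvector $v$ for the smallest eigenvalue of $\Var(P_x)$.
\item Consider the distribution of $v^\top(z-x)$ for $z\sim P_x$. Let $m$ be its mean (SCMS), an lc-mode (LCRS) or an slc-mode (sLCRS).
\item Set $x^+=x+mv$.
\end{enumerate}
The first choice is the usual SCMS for the log-density, because the Gaussian kernel estimator $\hat f$ satisfies $\Var(P_x)=h^2I_d+h^4D^2\log\hat f(x)$. The \emph{population version} uses $P$ in place of $P_n$. If a mode is not unique, our bounds hold for every choice. We call $x$ a fixed point if $m=0$ is a possible choice.

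We write $\beta_{\rm A}$ for $\bar\beta$, $\beta$ or $\beta^*$, according to the algorithm. The sampling error is governed by
\[
\eta:=\frac{\log n}{nh^{s}} .
\]

\subsection{The Bias of Order $h^2$}

\paragraph{Low noise.}
If $\sigma$ is at most of order $h^2$, a single step determines the position up to $o(h^2)$.

\begin{thm}\label{thm:low}
For all $\eps,\Lambda>0$ there is $c=c(\eps,\Lambda,M,p)>0$ with the following property. Suppose $h\le c$, $\eta\le c$ and $\sigma\le\Lambda h^2$. Then, with probability at least $1-n^{-2}$, all three algorithms satisfy
\[
\bigl\|x^+-y-h^2\beta_{\rm A}\bigl(S(y),\sigma/h^2\bigr)\nu(y)\bigr\|\le\eps h^2
\]
for all $x\in M\oplus h$, where $y=\Pi(x)$. The population versions satisfy the same bound.
\end{thm}

For small $h$ the point $x^+$ lies in $M\oplus h$ again, so the theorem applies to every iterate. For the kernel ridge, \citet{QY} obtain the error bound $O_p(h^2+\sigma^2+h\sqrt\eta)$ under weaker smoothness assumptions and in any codimension. In the setting of Theorem~\ref{thm:low}, the term $h\sqrt\eta$ is absent.

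\begin{cor}\label{cor:main}
Fix $k\ge1$, and let $\hat R$ be the set reached from $M\oplus h$ in $k$ steps. If $h\to0$, $\eta\to0$ and $\sigma/h^2\to0$ as $n\to\infty$, then almost surely
\[
h^{-2}\Haus(\hat R,M)\to\max_{y\in M}|\beta_{\rm A}(S(y))| .
\]
For SCMS the limit is positive. For LCRS it is zero if and only if $M$ is a plane curve or a convex surface in $\R^3$. For sLCRS it is zero if and only if $M$ is a round sphere in $\R^3$.
\end{cor}

A different stopping rule cannot remove the bias. If $\beta_{\rm A}(S(y))\ne0$, then Theorem~\ref{thm:low} and continuity show that no iterate after the starting point comes within $o(h^2)$ of $y$.

\paragraph{Arbitrary ratio of noise and bandwidth.}
Define
\begin{equation}\label{eq:scales}
\tau=\sqrt{h^2+\sigma^2},\qquad\omega=h^2/\tau^2,\qquad\lambda=\sigma/(h\tau).
\end{equation}

\begin{thm}\label{thm:noise}
As $\tau\to0$, the population version of LCRS satisfies
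\[
\delta(x^+)=(1-\omega)\,\delta(x)+\omega\tau^2\bigl\{\beta(S(y),\lambda)+o(1)\bigr\},\qquad y=\Pi(x),
\]
uniformly in $x\in M\oplus\tau$ and in the ratio $\sigma/h$. For small $\tau$, every segment $\{y+t\nu(y):|t|\le\tau\}$ contains a fixed point, and all its fixed points satisfy $\delta(x)=\tau^2\{\beta(S(y),\lambda)+o(1)\}$.
\end{thm}

Since $\lambda^{-2}=h^4/\sigma^2+h^2$, the change of behavior occurs at $\sigma\asymp h^2$. For $\sigma\gg h^2$ the fixed points are displaced by $\tau^2\tr(S)/2+o(\tau^2)$. This is the displacement of the kernel ridge in \citet[Theorem 3.3]{QY}.

\subsection{Beyond the Order $h^2$}

In this section $\sigma=0$, and the algorithm is LCRS.

\paragraph{Positive curvature.}
Suppose that $S(y)$ is positive definite everywhere. Then $M$ bounds a convex body $D$. Orient $v=v(x)$ inwards and put
\[
\gap(x):=v^\top x^+-\min_{z\in M}v^\top z\ \ge0 .
\]
This is the distance from the hyperplane through $x^+$ with normal $v$ to the tangent hyperplane with inner normal $v$. These hyperplanes define an estimator of $D$,
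\[
\hat D:=\bigcap_{x\in M\oplus h}\{z:v(x)^\top z\ge v(x)^\top x^+\}.
\]
With gradients taken along $M$, let
\begin{equation}\label{eq:ell}
\ell:=S\,\nabla\log p+\tfrac12\nabla\tr S .
\end{equation}

\begin{thm}\label{thm:oval}
Let $\sigma=0$ and $d\in\{2,3\}$, and suppose that $S(y)$ is positive definite for all $y\in M$. There are $c,C>0$ such that the following holds for $h\le c$.
\begin{itemize}
\item[(a)] In the population version, $\hat D=D$. For all $x\in M\oplus h$, with $y=\Pi(x)$,
\[
\gap(x)=0\qquad\text{and}\qquad\bigl|\delta(x^+)+\tfrac12h^4\,\ell(y)^\top S(y)^{-1}\ell(y)\bigr|\le Ch^5 .
\]
\item[(b)] If $\eta\le c$, then with probability at least $1-n^{-2}$, for all $x\in M\oplus h$,
\begin{align*}
\gap(x)&\le C\Bigl(\frac{\log n}{n}\Bigr)^2,&|\delta(x^+)|&\le C\Bigl(h^4+\frac{h\log n}{n}\Bigr)&&\text{if }d=2,\\
\gap(x)&\le C\Bigl(\frac{h^4\log n}{n}\Bigr)^{1/3},&|\delta(x^+)|&\le C\Bigl(h^4+\Bigl(\frac{h^4\log n}{n}\Bigr)^{1/3}\Bigr)&&\text{if }d=3,
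\end{align*}
and $\Haus(\hat D,D)$ satisfies the same bound as $\gap(x)$.
\end{itemize}
\end{thm}

Thus $\hat D$ is consistent at a fixed bandwidth. In the plane its rate $(\log n/n)^2$ is the same for all bandwidths between a multiple of $\log n/n$ and a constant. The ridge points keep an outward bias of order $h^4$ where $\ell\ne0$, because they lie on a tangent hyperplane but not at its point of contact.

\paragraph{Inflection points.}
Without convexity, one power of $h$ may be lost.

\begin{thm}\label{thm:plane}
Let $\sigma=0$ and $d=2$. The population version satisfies $\sup_{x\in M\oplus h}|\delta(x^+)|\le Ch^3$ for small $h$. If the curvature of $M$ has a simple zero, the supremum is at least $ch^3$ for small $h$.
\end{thm}

\section{Examples}

\subsection{Circle and Sphere Data}\label{sec:sphere}

Let $Y$ be uniform on the sphere with radius $r$ and center $0$, and let $\sigma=0$. Here the population version of LCRS can be solved for every bandwidth; see Appendix~\ref{app:sphere}. For $d=2$ and $d=3$,
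\[
x^+=r\,x/\|x\|\qquad\text{for all }x\ne0\text{ and all }h>0 .
\]
For $d\ge4$ the nonzero fixed points are given by
\[
\|x\|^2=r^2-(d-3)h^2 .
\]
So the factor $d-1$ in the leading SCMS bias $(d-1)h^2/(2r)$ is replaced by $\max(d-3,0)$.

\paragraph{The effect of smoothing.}
On a plane curve with curvature $\kappa>0$, the approximation $\hat g$ to $Q_\kappa$ is exponential with mean $\kappa/2$, and $\gamma=\kappa/2$. In units of $\kappa/2$, the density $\hat g^*$ is proportional to $e^{-t}\Phi(t-1)$. Here and below, $\Phi$ and $\phi$ are the standard normal distribution function and density. The mode solves $\phi(t-1)=\Phi(t-1)$, so $t\approx0.697$. Hence, for $\sigma=o(h^2)$, sLCRS keeps about $70\%$ of the leading bias of SCMS, while LCRS keeps none of it.

\subsection{Discussion}

Our results give a mechanism for the stability that \citet{Straehl} observed in the plane, and they show its limits. It depends on the dimension, it is lost for $\sigma\gg h^2$, and for curves the smoothing step removes most of it. For $\sigma\asymp h^2$, Theorem~\ref{thm:const} shows that the bias of LCRS on a circle changes sign. It points outwards if $\sigma/h^2$ is small and positive, and inwards if $\sigma/h^2$ is large.

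We have not classified the hypersurfaces on which $\beta(S(y),\lambda)$ vanishes for a given $0<\lambda<\infty$. For $\sigma\gg h^2$ we have treated only the population version. We do not prove that the iteration converges, and none of our bounds requires this.

\begin{thebibliography}{99}
\bibitem[Chern and Lashof(1958)]{CL} S.-S. Chern and R. K. Lashof. On the total curvature of immersed manifolds, II. \emph{Michigan Math. J.} 5, 5--12, 1958.
\bibitem[D\"umbgen and Rufibach(2009)]{DR09} L. D\"umbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. \emph{Bernoulli} 15, 40--68, 2009.
\bibitem[D\"umbgen and Rufibach(2011)]{DR11} L. D\"umbgen and K. Rufibach. logcondens: computations related to univariate log-concave density estimation. \emph{J. Stat. Softw.} 39(6), 2011.
\bibitem[D\"umbgen et al.(2011)]{DSS} L. D\"umbgen, R. Samworth and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730, 2011.
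\bibitem[Genovese et al.(2014)]{GPVW} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. \emph{Ann. Statist.} 42, 1511--1545, 2014.
\bibitem[Hastie and Stuetzle(1989)]{HS} T. Hastie and W. Stuetzle. Principal curves. \emph{J. Amer. Statist. Assoc.} 84, 502--516, 1989.
\bibitem[Hopf(1983)]{Hopf} H. Hopf. \emph{Differential Geometry in the Large}. Lecture Notes in Mathematics 1000, Springer, 1983.
\bibitem[Johnson and Rogers(1951)]{JR} N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. \emph{Ann. Math. Statist.} 22, 433--439, 1951.
\bibitem[Li and Yao(2026)]{LY} R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.
\bibitem[Ozertem and Erdogmus(2011)]{OE} U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. \emph{J. Mach. Learn. Res.} 12, 1249--1286, 2011.
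\bibitem[Qiao and Yao(2026)]{QY} W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.
\bibitem[Rudin(1987)]{Rudin} W. Rudin. \emph{Real and Complex Analysis}. Third edition, McGraw-Hill, 1987.
\bibitem[Str\"ahl(2020)]{Straehl} C. Str\"ahl. Log-concave ridge estimation. arXiv:2008.05191, 2020.
\bibitem[Yamazato(1978)]{Yam} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531, 1978.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

We write $\Rightarrow$ for convergence in distribution together with convergence of second moments.

\subsection{Log-Concave Approximation}

Let $T\sim G$ be nondegenerate with finite variance, and let $\hat T$ have density $\hat g$. We write $G$ and $\hat G$ for their distribution functions and put
\[
H(t):=\int_{-\infty}^t(\hat G-G)=\Ex(t-\hat T)_+-\Ex(t-T)_+ .
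\]
A \emph{knot} is a point $t$ with $\hat g(t)^2>\hat g(t-r)\hat g(t+r)$ for all $r>0$. The lc-modes form a compact interval whose endpoints are knots.

\begin{thm}[Theorems 2.2, 2.7, 2.15 and Remarks 2.3, 2.4, 2.8, 2.16 in \citet{DSS}]\label{thm:dss}\hfill
\begin{itemize}
\item[(i)] The density $\hat g$ is positive in the interior of the convex support of $G$ and zero outside the convex support. It is affine equivariant, has the mean of $G$ and has at most the variance of $G$.
\item[(ii)] Among upper semicontinuous log-concave densities, $\hat g$ is characterized by $H(\infty)=0$, $H\le0$, and $H=0$ at all knots. At a knot, $G(t-)\le\hat G(t)\le G(t)$.
\item[(iii)] If $G_k\Rightarrow G$, then $\hat g_k\to\hat g$ in $L^1$, in all moments, and pointwise in the interior of $\{\hat g>0\}$. Moreover $\limsup\hat g_k(t_k)\le\hat g(t)$ whenever $t_k\to t$.
\end{itemize}
\end{thm}

The next lemma is close to Remark 2.11 of the same paper.

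\begin{lem}\label{lem:shape}
Suppose that $G$ has a density $g$.
\begin{itemize}
\item[(i)] On each component of $\{H<0\}$, the function $\log\hat g$ is affine. The component contains points $t_1<t_2<t_3$, outside any given null set, with $g>\hat g$ at $t_1$ and $t_3$ and $g<\hat g$ at $t_2$.
\item[(ii)] Let $I$ be an open half-line or a bounded open interval. If $g$ is positive and log-convex on $I$ and zero elsewhere, then $\hat g$ is the log-affine density on $\bar I$ with the mean of $G$.
\end{itemize}
\end{lem}

\begin{proof}
(i) A component $(a,b)$ lies in the convex support and contains no knot, so $\log\hat g$ is affine on it. Both $H$ and $H'=\hat G-G$ tend to zero at $a$ and $b$. Hence there are $c_1<c_2$ in $(a,b)$ with $H'(c_1)<0<H'(c_2)$. The integrals of $\hat g-g$ over $(a,c_1)$, $(c_1,c_2)$ and $(c_2,b)$ are therefore negative, positive and negative.

(ii) Form $H$ with the stated density $e$ in place of $\hat g$. Then $H$ and $H'$ vanish at both ends of $I$. Since $\log e-\log g$ is concave, $\{e>g\}\cap I$ is an interval. To its left and right $H$ is concave, hence nonpositive. On the interval itself $H$ is convex, hence also nonpositive. The only knots of $e$ are endpoints of $I$, so Theorem~\ref{thm:dss}(ii) applies.
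\end{proof}

A mode of a unimodal distribution is within $\sqrt3$ standard deviations of its mean \citep{JR}. Thus every lc-mode or slc-mode $m$ satisfies
\begin{equation}\label{eq:jr}
|m-\Ex T|\le\sqrt{3\Var T}.
\end{equation}

\begin{lem}\label{lem:cont}
Let $T_k\Rightarrow T$, where $T$ may be degenerate.
\begin{itemize}
\item[(i)] Any sequence of lc-modes of the $T_k$ is bounded, and its limit points are lc-modes of $T$. The same holds for slc-modes.
\item[(ii)] If $\lambda_k\to\infty$ and $N\sim\mathcal N(0,1)$ is independent of $T_k$, then the lc-modes of $T_k+\lambda_kN$ converge to $\Ex T$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Boundedness and the degenerate case follow from \eqref{eq:jr}. Otherwise $\hat g_k\to\hat g$ in $L^1$. Pass to a subsequence along which the modes converge to $m$ and $\hat g_k\to\hat g$ almost everywhere. Then $\hat g$ is nondecreasing to the left of $m$ and nonincreasing to the right. Since it is upper semicontinuous, $m$ is a maximizer. We also have $\gamma_k\to\gamma$, so $\hat g_k^*\to\hat g^*$ in $L^1$. These densities are log-concave, and the same argument applies.

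(ii) The density $g_k(t)=\Ex\,\phi(t-T_k/\lambda_k)$ of $N+T_k/\lambda_k$ converges uniformly to $\phi$, together with two derivatives. For large $k$ it is strictly log-concave on $[-2,2]$, with a critical point $t_k\to0$. Since $\hat g_k\to\phi$ pointwise, $\hat g_k$ eventually has knots in $(-2,-1)$ and in $(1,2)$.

No component of $\{H_k<0\}$ lies between these knots. On such a component $\log g_k-\log\hat g_k$ would be concave, contrary to the signs in Lemma~\ref{lem:shape}(i). Hence $\hat g_k=g_k$ on $[-1,1]$, and $t_k$ is the only lc-mode. The equation $g_k'(t_k)=0$ and uniform integrability give
\[
\lambda_kt_k=\frac{\Ex[T_k\,\phi(t_k-T_k/\lambda_k)]}{\Ex[\phi(t_k-T_k/\lambda_k)]}\to\Ex T .\qedhere
\]
\end{proof}

The following inequalities locate an lc-mode near the edge of a distribution.

\begin{lem}\label{lem:edge}
\begin{itemize}
\item[(i)] If $T\ge0$ and $m$ is its largest lc-mode, then $\Ex[(m/2-T)1\{T\le m\}]\le0$.
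\end{itemize}
Now let $T_k\Rightarrow Z^2/2$ with $Z\sim\mathcal N(0,1)$. Let $m_k$ be lc-modes of $T_k$, and let $t_k\to0$.
\begin{itemize}
\item[(ii)] Suppose that, for fixed $c_0,C_0>0$, numbers $\eps_k\ge0$ and all $0<r\le1$,
\[
\Pr(T_k<t_k+r)\ge c_0\sqrt r\qquad\text{and}\qquad\Ex(t_k+r-T_k)_+\le C_0r^{3/2}+\eps_k .
\]
Then $(m_k-t_k)_+=O(\eps_k)$.
\item[(iii)] We always have $(t_k-m_k)_+^2=O\bigl(\Ex(t_k-T_k)_+\bigr)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The degenerate case is trivial. Otherwise $m$ is a knot, and $\hat G$ is convex on $[0,m]$ with $\hat G(0)=0$. So
\[
\Ex(m-T)_+=\int_0^m\hat G\le m\hat G(m)/2\le mG(m)/2 .
\]

By Lemma~\ref{lem:shape}(ii), the approximation to $Z^2/2$ is exponential. Thus $m_k\to0$, $\hat g_k(m_k)$ is bounded, and $\hat g_k(1)$ has a positive limit.

(ii) We may take the largest lc-mode, which is a knot. If $r=m_k-t_k>0$, then
\[
c_0^2r\le\hat G_k(m_k)^2=2\int_{-\infty}^{m_k}\hat G_k\,\hat g_k\le2\hat g_k(m_k)\,\Ex(m_k-T_k)_+=O(r^{3/2}+\eps_k).
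\]
Since $r\to0$, the claim follows.

(iii) We have $\hat g_k\ge\hat g_k(1)$ on $[m_k,1]$, and $H_k\le0$. Therefore
\[
\tfrac12\hat g_k(1)(t_k-m_k)_+^2\le\Ex(t_k-\hat T_k)_+\le\Ex(t_k-T_k)_+ .\qedhere
\]
\end{proof}

\subsection{The Weighted Distribution}

We use the quantities in \eqref{eq:scales}, with $\tau$ small. For $x\in M\oplus\tau$ put $y=\Pi(x)$ and $\nu=\nu(y)$. Define functions $U\in T_yM$, $V\in\R$ and $R\ge0$ of $z\in\R^d$ by
\[
z=y+\tau U+\tau^2V\nu,\qquad R=\|z-y\|/\tau .
\]
Let $\mu_x$ be the probability measure proportional to $\exp(-\|z-x\|^2/(2\tau^2))\,\mu(dz)$. Completing the square shows that the population version of $P_x$ is the distribution of
\begin{equation}\label{eq:gauss}
x+\omega(Y'-x+\tau^2\lambda\xi),\qquad Y'\sim\mu_x\text{ independent of }\xi .
\end{equation}
The Gaussian limit of $U$ in the next lemma also underlies the results of \citet{QY}.

\begin{lem}\label{lem:local}
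Under $\mu_x$, uniformly in $x\in M\oplus\tau$:
\begin{itemize}
\item[(i)] $cr^s\le\Pr(R<r)\le Cr^s$ for $r\le1$, and $\Pr(R>r)\le Ce^{-r^2/8}$ for all $r>0$.
\item[(ii)] If $\tau\to0$ and $y\to y_0$, then $(U,V)\Rightarrow(Z,Q_{S(y_0)})$, where $Z$ is standard Gaussian in $T_{y_0}M$.
\item[(iii)] $\Var(U)=I+O(\tau)$ on $T_yM$, and $\Cov(U,V)=\tau\ell(y)+O(\tau^2)$ with $\ell$ from \eqref{eq:ell}.
\end{itemize}
\end{lem}

\begin{proof}
Every ball of radius $r$ has $\mu$-measure at most $Cr^s$. Small balls centered on $M$ have measure at least $cr^s$. The weight defining $\mu_x$ is at most $Ce^{-R^2/4}$, and at least $e^{-2}$ for $R\le1$. This gives (i).

On $M$ we have $\|U\|\le R$ and $|V|\le CR^2$. So the part of $M$ outside a fixed graph neighborhood of $y$ contributes less than any power of $\tau$ to all moments. In the neighborhood, $U$ has a density proportional to
\[
e^{-\|u\|^2/2}\,\frac{p(z)}{p(y)}\sqrt{1+\|\nabla\varphi(\tau u)\|^2}\,\exp\bigl(\delta(x)V-\tau^2V^2/2\bigr).
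\]
The last exponent is at most $1/2$. Put $Q(u)=u^\top S(y)u/2$, $K(u)=D^3\varphi(0)[u,u,u]/6$ and $b=\nabla\log p(y)$. By Taylor's formula the density is proportional to
\[
e^{-\|u\|^2/2}\{1+\tau b^\top u+\delta(x)Q(u)+O(\tau^2)\},\qquad\text{and}\quad V=Q(u)+\tau K(u)+O(\tau^2).
\]
Both remainders are bounded by $\tau^2$ times a fixed polynomial in $\|u\|$. This proves (ii) and the formula for $\Var(U)$. Parity and Gaussian integration by parts give
\[
\Ex U=\tau b+O(\tau^2),\qquad\Ex(UV)=\tau\{b\,\Ex Q(Z)+S(y)b+\Ex\nabla K(Z)\}+O(\tau^2).
\]
Finally $\Ex\nabla K(Z)=\nabla\Delta\varphi(0)/2=\nabla\tr S(y)/2$, because $\tr S=\Delta\varphi(u)+O(\|u\|^2)$ on the graph.
\end{proof}

\begin{lem}\label{lem:step}
\begin{itemize}
\item[(i)] Let $\tau\to0$ and $y\to y_0$. Consider distributions on $\R^d$ under which $(U,V)\Rightarrow(Z,V_0)$ with $\Cov(Z,V_0)=0$. Eventually their covariance matrices have a simple smallest eigenvalue, with eigenvector
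\begin{equation}\label{eq:v}
v=(\nu-\tau a)/\rho,\qquad a\in T_yM,\quad\rho=\sqrt{1+\tau^2\|a\|^2}.
\end{equation}
Here $a=\{\Var(U)+O(\tau^2)\}^{-1}\Cov(U,V)\to0$. Consequently
\begin{equation}\label{eq:T}
T:=\tau^{-2}v^\top(z-y)=(V-a^\top U)/\rho\ \Rightarrow\ V_0 .
\end{equation}
\item[(ii)] Let $v$ have the form \eqref{eq:v} with $\|a\|\le1$. Let $x'=x+\alpha\{v^\top(y-x)+\tau^2\theta\}v$, where $0<\alpha\le1$ and $\theta$ is bounded. Then
\[
\delta(x')=(1-\alpha)\delta(x)+\alpha\tau^2\{\theta+O(\tau\|a\|^2)\},\qquad\|\Pi(x')-y\|=O(\tau^2\|a\|).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) After division by $\tau^2$, the covariance matrix has the blocks $\Var(U)$, $\tau\Cov(U,V)$ and $\tau^2\Var(V)$. So $s$ eigenvalues tend to one. The remaining eigenvalue $e$ lies in $[0,\tau^2\Var(V)]$, and its eigenvector approaches $\nu$. The tangential part of the eigenvector equation is $(\Var(U)-eI)a=\Cov(U,V)$.

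(ii) We have $x'=y+(\delta(x)+t)\nu-t\tau a$, where
\[
t=\alpha\{\tau^2\theta/\rho-\delta(x)/\rho^2\}=\alpha\{\tau^2\theta-\delta(x)+O(\tau^3\|a\|^2)\}=O(\alpha\tau).
\]
Near $M$ the maps $\delta$ and $\Pi$ are smooth, and $\nabla\delta=\nu$ on the normal through $y$. Hence the tangential term $t\tau a$ changes $\Pi$ by $O(\tau^2\|a\|)$ and changes $\delta$ by $O(\alpha^2\tau^4\|a\|^2)$.
\end{proof}

\begin{lem}\label{lem:emp}
Let $\mathcal F$ be a finite family of functions on $\R^d\times\R$, each either bounded and Lipschitz or a polynomial of degree at most two. Let $h$ be small, $\sigma\le\Lambda h^2$ and $\eta\le1$. With probability at least $1-n^{-3}$,
\[
h^{-s}\Bigl|\int w_x\,F(U,V)\,d(P_n-P)\Bigr|\le C_{\mathcal F}\sqrt\eta\qquad\text{for all }F\in\mathcal F,\ x\in M\oplus h .
\]
The constant depends only on $\mathcal F$, $\Lambda$, $M$ and $p$.
\end{lem}

\begin{proof}
A point $z'\in M$ nearest to $X$ satisfies $\|X-z'\|\le\sigma\|\xi\|$ and $\|z'-y\|\le2\|X-y\|$. Hence $|V|\le C(\|\xi\|+R^2)$ at $z=X$, and
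\[
|w_xF|\le Ce^{-R^2/8}(1+\|\xi\|^2).
\]
The bound on the measure of balls gives $\Ex(e^{-R^2/8}\mid\xi)\le Ch^s$. Therefore $\Ex|w_xF|^j\le j!\,C^jh^s$ for all $j\ge2$. By Bernstein's inequality, the claimed bound holds at a single $x$ with probability at least $1-n^{-A}$, for any given $A$ and a suitable constant.

We have $h\ge1/n$. On $M\oplus2h$, the map $x\mapsto w_x(z)F(U,V)$ is locally Lipschitz with constant at most $n^C$, uniformly in $z$. A union bound over a net of polynomial size completes the proof.
\end{proof}

\subsection{Ridge of Sphere Data}\label{app:sphere}

In the setting of Section~\ref{sec:sphere}, $P_x$ is the exponential tilt of $\mu$ with parameter $x/h^2$. Put $k=\|x\|/h^2$. By the product formula for Bessel functions, the cumulant function is
\[
\Psi(k)=\sum_{i\ge1}\log(1+r^2k^2/j_i^2),
\]
where the $j_i$ are the positive zeros of $J_{d/2-1}$. The radial variance is $\Psi''(k)$, and the other eigenvalues of $\Var(P_x)$ equal $\Psi'(k)/k$. This ratio has a negative derivative, so $\Psi''(k)<\Psi'(k)/k$ and $v=x/\|x\|$.

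The density of $v^\top z$ on $(-r,r)$ is proportional to $e^{kt}(r^2-t^2)^{(d-3)/2}$. For $d\le3$ it is log-convex and has a positive mean. By Lemma~\ref{lem:shape}(ii), its lc-mode is $r$. For $d\ge4$ it is log-concave, and its mode solves $k=(d-3)t/(r^2-t^2)$. Setting $t=\|x\|$ gives the fixed points.

\section{Proofs}

\subsection{Bias Constants}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
For $S\ne0$ write $Q_S=(\|Z\|^2/2)\,W$ with $W=Z^\top SZ/\|Z\|^2$. The factors are independent, and $W\ne0$ almost surely. So $Q_S$ has the density
\begin{equation}\label{eq:dens}
g(t)=\frac{t^{s/2-1}}{\Gamma(s/2)}\,\Ex\bigl[W^{-s/2}e^{-t/W}1\{W>0\}\bigr],\qquad t>0,
\end{equation}
with the analogous formula for $t<0$.

\emph{Uniqueness and continuity.} Let $(S,\lambda)\ne(0,0)$. The variable $Q_S+\lambda N$ is a sum of independent multiples of gamma and Gaussian variables. It is therefore self-decomposable, and self-decomposable distributions are unimodal \citep{Yam}. Its density is analytic on both open half-lines, so it is not equal to a positive constant on any interval.

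Suppose that the lc-modes form an interval of positive length. Then $H$ vanishes at its endpoints, but not on the whole interval. So the interval contains a component of $\{H<0\}$ on which $\hat g$ is constant, and Lemma~\ref{lem:shape}(i) contradicts unimodality. The slc-mode is unique as well, because $\hat g^*$ either equals $\hat g$ or is analytic and log-concave. Continuity follows from Lemma~\ref{lem:cont}.

(a) By equivariance we may take $S\ne0$ positive semidefinite. For $s\le2$, both factors in \eqref{eq:dens} are log-convex. By Lemma~\ref{lem:shape}(ii), $\hat g$ is an exponential density on $[0,\infty)$.

(b) Write $Q=Q_S$. By \eqref{eq:dens}, $g$ is strictly log-convex and decreasing in $|t|$ on each open half-line. Thus $\{\hat g>g\}$ meets each half-line in an open interval, possibly empty. On such an interval $H$ is strictly convex and nonpositive, hence negative. By Lemma~\ref{lem:shape}(i), each component of $\{H<0\}$ contains one of these intervals. So there are at most two components.

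The set $\{H=0\}$ has no interior, since $g$ is not log-concave on any interval. It therefore has at most one point. Consequently $m=\beta(S)$ is the only knot, and $\hat g$ is exponential on both sides of $m$. Put $L=\hat g(m)$ and
\[
D_+(t)=\Pr(Q>t)^2-L\,\Ex(Q-t)_+,\qquad D_-(t)=\Pr(Q<t)^2-L\,\Ex(t-Q)_+ .
\]
At $t=m$, the probabilities and expectations here are the same for $g$ and $\hat g$. Computing them for $\hat g$ gives $D_+(m)=D_-(m)=0$.

Let $r_\pm=\Pr(\pm Q>0)^2/\Ex(\pm Q)_+$. If $m=0$, then $r_+=L=r_-$. If $m>0$, then $H''(m)\le0$ gives $g(m)\ge L$, so $g\ge L$ on $(0,m)$. On this interval
\[
D_+'(t)=\Pr(Q>t)(L-2g(t))<0,\qquad D_-'(t)=\Pr(Q<t)(2g(t)-L)>0 .
\]
Hence $D_+(0)>0>D_-(0)$, that is, $r_+>L>r_-$. The case $m<0$ is symmetric. Thus $\sign m=\sign(r_+-r_-)$.

Let $\kappa_1>0>\kappa_2$ be the eigenvalues of $S$ and $b=(\kappa_1-\kappa_2)/2$. Define $\alpha\in(0,\pi)$ by $\cos\alpha=-\tr(S)/(2b)$. Then $W$ is distributed as $b(\cos\Theta-\cos\alpha)$, with $\Theta$ uniform on $[0,\pi]$. So $\Pr(Q>0)=\alpha/\pi$ and $\Ex Q_+=b(\sin\alpha-\alpha\cos\alpha)/\pi$. This gives
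\[
r_+=\frac1{\pi b\,j(\alpha)},\qquad r_-=\frac1{\pi b\,j(\pi-\alpha)},\qquad j(\alpha):=\frac{\sin\alpha-\alpha\cos\alpha}{\alpha^2}=\int_0^1u\sin(\alpha u)\,du .
\]
Finally,
\[
j(\alpha)-j(\pi-\alpha)=2\int_0^1u\cos(\pi u/2)\sin\bigl((\alpha-\pi/2)u\bigr)\,du
\]
has the sign of $\alpha-\pi/2$, which is the sign of $\tr S$.

(c) The support is $[0,\infty)$, and $G(t)=O(t^{3/2})$ as $t\downarrow0$ by \eqref{eq:dens}. If the lc-mode were $0$, then $\hat G(t)/t$ would be bounded away from zero for small $t$. This contradicts $H\le0$.

(d) The density $\hat g$ is supported on $[0,\infty)$. If $\gamma>0$, then $\hat g^*$ has a positive derivative on $(-\infty,0]$, so $\beta^*(S)>0$. If $\gamma=0$, then $\beta^*(S)=\beta(S)$. Together with (c) this settles $s\ge3$. For $s\le2$, $\hat g$ is exponential with mean $\tr(S)/2$, so
\[
\gamma^2=\tr(S^2)/2-(\tr S)^2/4 .
\]
This equals $S^2/4$ for $s=1$ and $(\kappa_1-\kappa_2)^2/4$ for $s=2$.

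(e) By scaling let $S=1$, and put $T=Z^2/2+\lambda N$. For $0<r\le1$,
\begin{gather*}
\Pr(T<-\lambda+r)\ge\Pr(N<-1)\Pr(Z^2/2<r)\ge c\sqrt r,\\
\Ex(-\lambda+r-T)_+\le C\,\Ex(r+\lambda|N|)^{3/2}\le C(r^{3/2}+\lambda^{3/2}).
\end{gather*}
Lemma~\ref{lem:edge}(ii) gives $\beta(1,\lambda)\le-\lambda+O(\lambda^{3/2})$ as $\lambda\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The open set $E=\{y:S(y)\text{ is positive definite}\}$ is not empty, since it contains the points of $M$ farthest from the origin. This proves (a).

(b) Sufficiency follows from Theorem~\ref{thm:const}(a), and Theorem~\ref{thm:const}(c) excludes $d\ge4$. Let $d=3$ and suppose that $\beta(S(y))=0$ everywhere. By Theorem~\ref{thm:const}(b), $\tr S=0$ on the open set $\Omega=\{\det S<0\}$. On $\partial\Omega$ both the trace and the determinant vanish, so $S=0$ there.

Regard $M$ as a Riemann surface. Its Hopf differential is a smooth quadratic differential. It vanishes exactly where $S$ is a multiple of the identity, and it is holomorphic where the mean curvature is locally constant \citep{Hopf}. Multiply it by the indicator of $\Omega$. The product is continuous, and it is holomorphic away from its zero set. By Rad\'o's theorem \citep[Chapter 12]{Rudin}, a function with these two properties is holomorphic. The product vanishes on $E$, hence on all of the connected surface $M$. But it has no zero in $\Omega$, so $\Omega$ is empty. A closed surface in $\R^3$ with nonnegative Gauss curvature is convex \citep{CL}.

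(c) Sufficiency follows from Theorem~\ref{thm:const}(d). Conversely, that result forces $d=3$ and $S=\kappa I$ on $E$. A connected, totally umbilic surface has constant $\kappa$, and for $\kappa>0$ it is part of a sphere. So each component of $E$ is also closed in $M$. Hence $E=M$, and $M$ is a sphere.
\end{proof}

\subsection{Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\theta$ be the mean, an lc-mode or an slc-mode of $T=\tau^{-2}v^\top(z-y)$ under $P_x$. By equivariance,
\begin{equation}\label{eq:xplus}
x^+=x+\{v^\top(y-x)+\tau^2\theta\}v .
\end{equation}
We claim that for each $\eps>0$ there are a finite family $\mathcal F$ and $c>0$ with the following property. If $h,\eta\le c$, then on the event of Lemma~\ref{lem:emp}, for all $x\in M\oplus h$, the smallest eigenvalue is simple, $v$ has the form \eqref{eq:v}, and
\begin{equation}\label{eq:claim}
\|a\|\le\eps,\qquad|\theta-\beta_{\rm A}(S(y),\sigma/h^2)|\le\eps .
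\end{equation}

Fix a sequence of bounded Lipschitz functions that determines weak convergence. Let $\mathcal F_k$ consist of its first $k$ members and all monomials of degree at most two. Suppose the claim fails. Then for each $k$ there is a counterexample $(n,h,\sigma,x,\theta)$, with a sample in the event for $\mathcal F_k$, such that $h\le1/k$ and $C_{\mathcal F_k}\sqrt\eta\le1/k$. Pass to a subsequence with $y\to y_0$ and $\sigma/h^2\to\lambda_0$.

Along this subsequence $\lambda\to\lambda_0$ and $1-\omega=O(h^2)$. By \eqref{eq:gauss} and Lemma~\ref{lem:local}(ii),
\[
(U,V)\Rightarrow(Z,\,Q_{S(y_0)}+\lambda_0N)
\]
under the population version of $P_x$. Since $\int w_x\,dP\ge ch^s$, the choice of the samples gives the same limit under the empirical version. The two components of the limit are uncorrelated. Lemma~\ref{lem:step}(i), Lemma~\ref{lem:cont}(i) and Theorem~\ref{thm:const} now give $a\to0$ and $\theta-\beta_{\rm A}(S(y),\sigma/h^2)\to0$. This is a contradiction. The same argument proves \eqref{eq:claim} for the population version.

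Apply Lemma~\ref{lem:step}(ii) to \eqref{eq:xplus} with $\alpha=1$. Since $\tau^2=h^2+O(h^4)$, the norm in the theorem is $O(\eps h^2+h^3)$. It remains to decrease $\eps$ and $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Use Theorem~\ref{thm:low}, the Borel--Cantelli lemma and the continuity of $\beta_{\rm A}$. Almost surely and uniformly in $x\in M\oplus h$, the $k$-th iterate of $x$ is
\[
y+h^2\beta_{\rm A}(S(y))\nu(y)+o(h^2),\qquad y=\Pi(x).
\]
This gives the limit, and Theorem~\ref{thm:class} gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By \eqref{eq:gauss}, $\Var(P_x)$ equals $\omega^2\Var(\mu_x)$ plus a multiple of the identity. So $v$ is the direction of least variance of $\mu_x$. Let $T$ be the variable \eqref{eq:T} under $\mu_x$. The projected distribution is that of $\omega\{v^\top(y-x)+\tau^2(T+\lambda N)\}$, with $N$ independent of $T$. Thus
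\[
m=\omega\{v^\top(y-x)+\tau^2\theta\}
\]
for an lc-mode $\theta$ of $T+\lambda N$.

Consider any sequence with $\tau\to0$, $y\to y_0$ and $\lambda\to\lambda_0\in[0,\infty]$. Lemmas~\ref{lem:local} and \ref{lem:step}(i) give $T\Rightarrow Q_{S(y_0)}$, and Lemma~\ref{lem:cont} gives $\theta\to\beta(S(y_0),\lambda_0)$. By compactness and the continuity of $\beta$, we get $\theta-\beta(S(y),\lambda)\to0$ uniformly. Lemma~\ref{lem:step}(ii) with $\alpha=\omega$ proves the expansion. Setting $x^+=x$ gives the location of the fixed points.

For their existence, note that the possible values of $m$ form an interval. By Lemma~\ref{lem:cont}(i), the points of a normal segment at which some $m\ge0$ is possible form a closed set. So do the points at which some $m\le0$ is possible. These two sets cover the segment, and each contains an endpoint. Hence they intersect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oval}]
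Here $\tau=h$ and $P=\mu$.

\emph{Step 1: the height above a tangent plane.} For $y^*\in M$ put
\[
q(z)=h^{-2}\nu(y^*)^\top(z-y^*).
\]
By convexity and positive curvature, $q(z)\ge c\|z-y^*\|^2/h^2$ on $M$. Call $(x,y^*)$ admissible if $x=y^*+h(u_0+t_0\nu(y^*))$ with $u_0\in T_{y^*}M$, $\|u_0\|\le\eps_0$ and $|t_0|\le2$. We show that $\eps_0,m_0>0$ can be chosen so that, for small $h$ and all admissible pairs, the image of $h^{-s}w_x\,d\mu$ under $q$ has a density $f$ on $(0,2m_0]$ with
\begin{equation}\label{eq:f}
f(t)\le Ct^{s/2-1},\qquad f'(t)\le\begin{cases}-ct^{-3/2},&s=1,\\-c,&s=2.\end{cases}
\end{equation}

As in the proof of the Morse lemma, write the graph function at $y^*$ as $\varphi(u)=u^\top B(u)u/2$, with $B(u)=2\int_0^1(1-r)D^2\varphi(ru)\,dr$. At the point $y^*+hu+\varphi(hu)\nu(y^*)$, use the coordinate $\zeta=B(hu)^{1/2}u$. Then
\[
q=\|\zeta\|^2/2,\qquad w_x=\exp\bigl(-\|u-u_0\|^2/2-(hq-t_0)^2/2\bigr).
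\]
Let $W(\zeta)$ be the density of $h^{-s}w_x\,d\mu$ in this coordinate. As $(h,u_0)\to0$, it converges in $\mathcal C^2$ on the unit ball, uniformly in $y^*$ and $t_0$, to
\[
p(y^*)\det S(y^*)^{-1/2}\exp\bigl(-t_0^2/2-\zeta^\top S(y^*)^{-1}\zeta/2\bigr).
\]
So for small $h$ and $\eps_0$, we have $c\le W\le C$ and $\Delta W\le-c$ on a fixed ball around $0$.

Put $r=\sqrt{2t}$. For $s=1$ we have $f(t)=\{W(r)+W(-r)\}/r$, whose numerator decreases in $r$. For $s=2$, the divergence theorem gives
\[
f(t)=\int_0^{2\pi}W(r\cos\vartheta,r\sin\vartheta)\,d\vartheta,\qquad f'(t)=r^{-2}\int_{\|\zeta\|\le r}\Delta W .
\]
In both cases \eqref{eq:f} follows. Integration by parts yields, for $0<m\le m_0$,
\begin{equation}\label{eq:drift}
\int_0^m(m/2-t)f(t)\,dt=-\frac12\int_0^mt(m-t)f'(t)\,dt\ge cm^{3s/2}.
\end{equation}

\emph{Step 2: the point of contact.} Use \eqref{eq:claim} with a small fixed $\eps$. In the sample version we work on the corresponding event, with $\mathcal F$ containing all monomials of degree at most two. Since $\beta(S(y))=0$, we have $\|a\|\le\eps$ and $|\theta|\le\eps$.

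Let $y^*$ be the point with $\nu(y^*)=v$. In the graph coordinates at $y$ it solves $\nabla\varphi(u)=ha$, so $u=hS(y)^{-1}a+O(h^2\|a\|^2)$. Hence $(x,y^*)$ is admissible. By convexity $y^*$ minimizes $T$ on $M$, and
\[
q=T-T(y^*),\qquad T(y^*)=-\tfrac12a^\top S(y)^{-1}a+O(h\|a\|^2).
\]
Let $m^*$ be the largest lc-mode of $q$ under $P_x$. For small $\eps$ we have $m^*\le m_0$. Moreover $\gap(x)=h^2(\theta-T(y^*))\le h^2m^*$, and Lemma~\ref{lem:step}(ii) gives
\begin{equation}\label{eq:gap}
\delta(x^+)=\gap(x)-\tfrac12h^2a^\top S(y)^{-1}a+O(h^3\|a\|^2).
\end{equation}

\emph{Step 3: the population version.} Lemma~\ref{lem:edge}(i) and \eqref{eq:drift} force $m^*=0$. Lemmas~\ref{lem:local}(iii) and \ref{lem:step}(i) give $a=h\ell(y)+O(h^2)$. Inserting this in \eqref{eq:gap} proves the display in (a).

\emph{Step 4: the sample version.} Let $k_m$ be the continuous function on $[0,\infty)$ that equals $m/2-t$ on $[0,m]$, is affine on $[m,m+m^3]$ and vanishes afterwards. Then $k_m(t)\le(m/2-t)1\{t\le m\}$. By \eqref{eq:f} and \eqref{eq:drift},
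\[
h^{-s}\int w_xk_m(q)\,dP\ge cm^{3s/2}-Cm^{3+s/2}\ge\tfrac c2m^{3s/2}\qquad(m\le m_0),
\]
if $m_0$ is chosen small enough in Step 1.

The integrand is bounded by $m$, and its second moment is at most $Cm^{2+s/2}h^s$. For $m\ge n^{-2}$ it is Lipschitz in $(x,y^*,m)$ with constant at most $n^C$. Bernstein's inequality on a net of polynomial size shows that, with probability at least $1-n^{-3}$,
\[
h^{-s}\Bigl|\int w_xk_m(q)\,d(P_n-P)\Bigr|\le Cm\,(m^{s/4}\sqrt\eta+\eta)
\]
for all admissible pairs and all $m\in[n^{-2},m_0]$. In particular this holds for the random point $y^*$ of Step 2.

If $m^*\ge n^{-2}$, then Lemma~\ref{lem:edge}(i) gives $\int w_xk_{m^*}(q)\,dP_n\le0$. Therefore
\[
(m^*)^{3s/2-1}\le C\{(m^*)^{s/4}\sqrt\eta+\eta\}.
\]
Thus $m^*\le C\eta^2$ for $s=1$ and $m^*\le C\eta^{1/3}$ for $s=2$. These bounds also hold if $m^*<n^{-2}$, because $\eta\ge1/n$. Multiplying by $h^2$ gives the bounds on $\gap(x)$.

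By Lemma~\ref{lem:emp}, the empirical and population moments of $(U,V)$ up to order two differ by $O(\sqrt\eta)$. Hence $\|a\|\le C(h+\sqrt\eta)$. Now \eqref{eq:gap} gives $|\delta(x^+)|\le\gap(x)+C(h^4+h^2\eta)$, which proves the bounds on $\delta(x^+)$. The two events used hold together with probability at least $1-n^{-2}$.

\emph{Step 5: the set $\hat D$.} On $M$ the map $v$ is continuous and satisfies $v^\top\nu>0$. It is therefore homotopic to $\nu$, which is a diffeomorphism onto the unit sphere. So $v$ takes every unit vector as a value, and $\gap\ge0$ implies $\hat D\subset D$.

Let $r=\sup_x\gap(x)$. Then $\hat D$ contains all points of $D$ at distance at least $r$ from $M$. Since $r$ is small, any other $z\in D$ is within distance $r$ of such a point, namely $\Pi(z)+r\nu(\Pi(z))$. Thus $\Haus(\hat D,D)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Write $\kappa=S(y)$. Lemmas~\ref{lem:local} and \ref{lem:step} give $a=h\ell(y)+O(h^2)$ and $\delta(x^+)=h^2\theta+O(h^5)$, where $\theta$ is an lc-mode of $T$.

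\emph{Upper bound.} By Taylor's formula and compactness, $|V-\kappa R^2/2|\le ChR^3$ on $M$. Hence
\[
|T-\kappa R^2/2|\le C_1h(1+R^3).
\]
It suffices to show $\theta=O(h)$ along sequences $h\to0$ for which $|\kappa|/h$ is bounded or tends to infinity. In the first case $\Ex T^2=O(h^2)$, and \eqref{eq:jr} applies.

In the second case $\eps:=C_1h/|\kappa|\to0$ and $\tilde T:=T/\kappa\Rightarrow Z^2/2$. For $0<r\le1$, Lemma~\ref{lem:local}(i) gives
\begin{gather*}
\Pr(\tilde T<2\eps+r)\ge\Pr(R^2<r)\ge c\sqrt r,\\
\Ex(2\eps+r-\tilde T)_+\le\Ex(r-R^2/2)_++C\eps\le C(r^{3/2}+\eps),\\
\Ex(-\eps-\tilde T)_+\le\eps\,\Ex\bigl[R^31\{R>1/(2\eps)\}\bigr]\le C\eps^2 .
\end{gather*}
Parts (ii) and (iii) of Lemma~\ref{lem:edge} yield $\theta/\kappa=O(\eps)$, that is, $\theta=O(h)$.

\emph{Lower bound.} Let the curvature vanish at $y_0$. Orient the curve so that the arc length derivative of the curvature at $y_0$ is $k>0$. For a fixed $\eps>0$, choose $x=y\to y_0$ on $M$ with $\kappa=kh/(6\eps)$. Then $a=hk/2+O(h^2)$, and the cubic term of $V$ is $(k+O(h))hU^3/6$. Hence
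\[
T/\kappa\Rightarrow\psi_\eps(Z),\qquad\psi_\eps(u):=u^2/2+\eps(u^3-3u).
\]
On $\{|u|\le1/(12\eps)\}$ we have $1/2\le\psi_\eps''\le3/2$. For small $\eps$, the minimum there is attained at $3\eps+O(\eps^3)$ and equals $t_\eps=-9\eps^2/2+O(\eps^4)$. With the Gaussian tail bound we get, for $0<r\le1$,
\[
\Pr(\psi_\eps(Z)<t_\eps+r)\ge c\sqrt r,\qquad\Ex(t_\eps+r-\psi_\eps(Z))_+\le C(r^{3/2}+\eps^3).
\]
By Lemma~\ref{lem:edge}(ii), all lc-modes of $\psi_\eps(Z)$ are at most $-4\eps^2$ once $\eps$ is small. Fix such an $\eps$. Lemma~\ref{lem:cont}(i) gives $\limsup_{h\to0}\theta/\kappa\le-4\eps^2$, and therefore $\delta(x^+)\le-ch^3$ for small $h$.
\end{proof}

\end{document}
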